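# Query Reach: Minimax Limits of Global Direction Tracking in Sharpness-Aware Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware federated learning needs a direction that follows the global gradient during training. The guarantee stated for FedVSSAM bounds the mean-square error of this direction by $O(T^{-1/2})$ over $T$ rounds, which is also the order of the squared gradient itself. We determine how far any algorithm can improve on it. The answer depends on the *query reach* $r$, the largest distance from the current global model at which devices evaluate gradients.

Under smoothness, bounded batch variance and bounded heterogeneity, every randomized algorithm that finds an $\varepsilon$-stationary point has worst-case cumulative tracking error $\Omega(\Sigma\Delta/(\varepsilon\ell))$, however long it runs. Here $\Sigma$ is the gradient variance of one round, $\Delta$ is the initial gap, and $\ell$ is an explicit length that grows with $r$. The bound holds for small $\varepsilon$, in sufficiently high dimension and, if heterogeneity dominates batch noise, with sufficiently many devices. We match it up to an additive $O(\Sigma\log T)$. For accuracy $\varepsilon\asymp T^{-1/4}$ and fixed positive batch noise, the optimal error per round is $\Theta(T^{-1/2})$ at reach $O(T^{-1/4})$, the order of FedVSSAM's perturbation radius, and $\Theta(T^{-3/4})$ at constant reach.

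## 1 Introduction

In federated learning (FL), a parameter server (PS) trains a model using gradients from a few devices per round. Data heterogeneity and batch noise both separate these gradients from the global one.

Sharpness-aware minimization (SAM) [2] is sensitive to this discrepancy because it also uses a gradient to choose an adversarial perturbation. A perturbation computed from a noisy gradient may lower the loss on other data. Li and Giannakis [3] call this a friendly adversary and counter it with a moving average. FedVSSAM, due to Xiao et al. [1], brings that remedy to FL by broadcasting a direction $h^t$ with each model $\theta^t$. For a perturbation radius $\rho=O(T^{-1/4})$, Corollary 1 and Theorem 2 of [1] state that

$$
\frac1T\sum_t\mathbb E\|\nabla F(\tilde\theta^t)\|^2=O(T^{-1/2}),\qquad
\frac1T\sum_t\mathbb E\|h^t-\nabla F(\theta^t)\|^2=O(T^{-1/2}), \tag{1}
$$

where $\|\tilde\theta^t-\theta^t\|\le\rho$.

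However, the two bounds have the same order. Given the first, reporting the zero vector would already satisfy the second. To certify that $h^t$ points along the gradient, one needs a tracking error of smaller order than the squared gradient. It is not obvious that this is impossible, since the algorithm controls its own target. It can pause to average, return to familiar points, or probe a point before moving there.

This paper determines the least tracking error compatible with finding a stationary point. Our contributions are as follows.

- **A lower bound for all algorithms.** Under the assumptions of [1], in high dimension and for small $\varepsilon$, we bound the cumulative error from below at every reach for which $\varepsilon\ell$ is small relative to $\Delta$. A large population is needed only if heterogeneity dominates. The bound survives any rescaling of $h^t$, so it applies to normalized SAM perturbations.
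- **A matching algorithm.** FedScout attains the bound up to an additive logarithmic term. Its devices keep no state and upload one vector per round.
- **The limit of (1).** At reach $O(T^{-1/4})$ and fixed positive batch noise, no algorithm satisfying the first bound in (1) can improve the order of the second.
- **An interaction between the noise sources.** With many devices and intermediate reach, the optimal error is proportional to the *product* of the heterogeneity and batch-noise levels.

### 1.1 Related Work

Upper bounds on tracking error appear in analyses of moving averages [3, 4], normalized momentum [5], recursive variance reduction [6] and their federated versions [1, 7]. Each concerns a particular estimator. FedScout uses the recursions of [5] and [6], and adds a reported model that lags behind the optimizer.

Lower bounds for non-convex optimization count queries or rounds [8–11]. In particular, Arjevani et al. [9] show that the order of the first bound in (1) is optimal. These results do not constrain the accuracy of a reported direction, and we know of no earlier lower bound on that quantity for general algorithms.

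Our construction borrows hidden chains and a bounded radial map from [8], and the idea of a hidden path running against a background field from [12]. Its use of random signs behind flat gates, and the weakly biased devices in Case C of Appendix B, follow Peng, Tang and Jia [11]. The estimation step is a conditional van Trees inequality [13]. The principle that acquiring information costs cumulative filtering error goes back to Duncan [14].

## 2 System Model and Preliminaries

### 2.1 Federated Learning with Bounded Reach

The goal is to minimize $F=\frac1N\sum_{i=1}^NF_i$ on $\mathbb R^D$, starting at $\theta^0=0$, where $F(0)-\inf F\le\Delta$. We use the assumptions of [1].

**Assumption 1 (Smoothness).** Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2 (Bounded variance).** For all $i$ and $\theta$, the batch gradient $\nabla F_i(\theta;\phi)$ has mean $\nabla F_i(\theta)$ and variance at most $\sigma_l^2$.

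**Assumption 3 (Bounded heterogeneity).** For all $i$ and $\theta$, $\|\nabla F_i(\theta)-\nabla F(\theta)\|\le\sigma_g$.

In round $t=0,1,\dots$, the PS announces $(\theta^t,h^t)$, and $S$ devices are selected uniformly at random. Each draws $K$ fresh batches and may query the gradient of each batch at two points, as SAM does. Every choice may depend on all earlier answers and on a random seed. Memory, communication and the movement of the model between rounds are unrestricted.

**Definition 1 (Reach).** A run has *reach* $r$ if every query in round $t$ lies within distance $r$ of $\theta^t$. It *succeeds* if it has reach $r$ and some $\theta^t$ lies within distance $r$ of a point where $\|\nabla F\|\le\varepsilon$. An *$(\varepsilon,r)$-solver* succeeds with probability at least $1/2$ on every instance.

FedVSSAM has reach $\rho$ when $K=1$. For $K>1$, its reach is at most $\rho$ plus the largest local drift. By Markov's inequality, an algorithm that always has reach $r\ge\rho$ and satisfies the first bound in (1) is a solver with $\varepsilon=O(T^{-1/4})$.

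### 2.2 Tracking Error

We study the cumulative error and its scale-free version,

$$
\mathcal E=\sum_{t\ge1}\mathbb E\|h^t-\nabla F(\theta^t)\|^2,\qquad
\mathcal E_\perp=\sum_{t\ge1}\mathbb E\min_{a\in\mathbb R}\|ah^t-\nabla F(\theta^t)\|^2\le\mathcal E .
$$

The minimum equals $\|\nabla F(\theta^t)\|^2$ times the squared sine of the angle between the two vectors. Define

$$
\nu^2=\frac{\sigma_l^2}{K},\qquad \sigma^2=\sigma_g^2+\nu^2,\qquad \Sigma=\frac{\sigma^2}{S},\qquad
\boxed{\ \ell=\frac\varepsilon L+r+\frac{r\sigma}{Lr+\nu}\ }.
$$

Our $\Sigma$ differs from the variance parameter of [1] in its dependence on $K$ and $N$, so comparisons with (1) concern the order in $T$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Federated Scouting and Tracking

FedScout uses its reach to estimate the gradient at the next model before moving there. Set

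$$
\delta=\frac{\varepsilon}{48},\qquad \beta=\frac{\delta^2}{\Sigma},\qquad \alpha=\frac{Lr+\nu}{Lr+\nu+\sigma},
$$

so that $\ell=\varepsilon/L+r/\alpha$. Let $\hat g(w)$ denote the average of one round's $SK$ batch gradients at $w$.

**Scouting.** An auxiliary sequence, the scout, starts at $w_0=0$ and runs normalized momentum:

$$
m_k=(1-\beta_k)m_{k-1}+\beta_k\hat g(w_k),\qquad
w_{k+1}=w_k-\eta\frac{m_k}{\|m_k\|},\qquad
\beta_k=\max\Big\{\beta,\frac1{k+1}\Big\}. \tag{2}
$$

Here $m_{-1}=0$, and no step is taken if $m_k=0$.

**Short reach.** If $r/\alpha\le\varepsilon/L$, take $\eta=\beta\delta/L$. Run (2) for $\lceil\Delta/(\delta\eta)\rceil$ rounds and announce $(\theta^t,h^t)=(w_t,m_{t-1})$.

**Long reach.** Otherwise run Algorithm 1, which holds the model at an anchor $A_j$ while the scout advances.

> **Algorithm 1: FedScout with long reach**
>
> Set $\eta=\min\{\beta\delta/L,\,r/3\}$, $H=\lfloor r/(3\eta)\rfloor$, $J=\lceil\Delta/(\delta\eta H)\rceil$ and $A_0=A_1=g_0=0$.
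>
> For each window $j=0,\dots,2J-1$:
>
> 1. If $j\ge1$, draw $A_{j+1}$ uniformly from the $H$ scout points queried in window $j-1$. Put $\alpha_j=\max\{\alpha,1/(j+1)\}$ in all cases.
> 2. Repeat $H$ times: spend one *tracking round* computing $\hat g(A_{j+1})-(1-\alpha_j)\hat g(A_j)$, then one round on a step of (2).
> 3. In these rounds announce $(\theta^t,h^t)=(A_j,g_j)$. In window $0$, use the mean of the tracking answers so far as $h^t$ instead.
> 4. Set $g_{j+1}$ to $(1-\alpha_j)g_j$ plus the mean of this window's tracking answers.

## 4 Minimax Tracking Error Under Non-convex Setting

### 4.1 Lower and Upper Bounds

**Theorem 1.** *Suppose that $r>0$, $\varepsilon^2\le c\Sigma$ and $\varepsilon\ell\le c\Delta$, with $c$ sufficiently small. For every $T$ there are $D$ and $N_0$ with the following property. In dimension $D$ with $N\ge N_0$ devices, every $(\varepsilon,r)$-solver using at most $T$ rounds has an instance satisfying Assumptions 1–3 on which*

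$$
\mathcal E\ \ge\ \mathcal E_\perp\ \ge\ c\,\frac{\Sigma\Delta}{\varepsilon\ell}.
$$

*This holds even if $h^t$ is chosen at the end of round $t$. If $\sigma_g\le\nu$, one can take $N_0=S$.*

The proof is in Appendices A and B. Because $h^t$ may be chosen late, the theorem also covers directions that devices form from their current batches.

**Theorem 2.** *Suppose that $r>0$, $\varepsilon^2\le\Sigma$ and $\varepsilon\ell\le\Delta$. Under Assumptions 1–3, for every $D$ and $N\ge S$, FedScout always has reach $r$ and satisfies*

$$
T\le C\frac{L\Delta}{\varepsilon^2}\Big(\frac{\Sigma}{\varepsilon^2}+\frac{\sigma}{Lr+\nu}\Big),\qquad
\mathcal E\le C\Sigma\Big(\frac{\Delta}{\varepsilon\ell}+\log T\Big),
$$

*where $T$ is its number of rounds. The average of $\mathbb E\|\nabla F(\theta^t)\|$ over $\lfloor T/2\rfloor\le t<T$ is at most $\varepsilon/2$. In particular, FedScout is an $(\varepsilon,r)$-solver.*

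The proof is in Appendix C.

**Corollary 1.** *Fix $L,\Delta,\sigma_l>0$ and $\sigma_g,S,K$. Let $r=\Theta(T^{-a})$ with $a\ge0$, and let $\varepsilon=\varepsilon_0T^{-1/4}$ for a sufficiently large constant $\varepsilon_0$. In the worst case over dimensions and instances, the least value of $\mathcal E/T$ among $(\varepsilon,r)$-solvers with at most $T$ rounds is*

$$
\Theta(T^{-1/2})\quad\text{if }a\ge\tfrac14,\qquad\qquad
\Theta(T^{-3/4+a})\quad\text{if }0\le a\le\tfrac14 .
$$

*The lower bound holds for every $\varepsilon_0>0$ and every $N\ge S$.*

*Proof.* Here $\ell=\Theta(\varepsilon+r)$. Theorem 1 with $\sigma_g=0$ gives the lower bound. Theorem 2 gives the upper bound using $CL\Delta\Sigma\varepsilon_0^{-4}T+O(\sqrt T)\le T$ rounds. ∎

### 4.2 Discussion

Consider any algorithm with reach $O(T^{-1/4})$ that satisfies the first bound in (1), with $\sigma_l>0$ fixed. Smoothness gives $\sum_t\mathbb E\|\nabla F(\theta^t)\|^2=O(\sqrt T)$. Theorem 1 gives $\mathcal E_\perp=\Omega(\sqrt T)$ on some instance. On that instance, a constant fraction of the cumulative squared gradient is orthogonal to the announced directions. No form of variance suppression removes this misalignment at that reach.

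When $\varepsilon\le\nu\le\sigma_g$, the quantity $\Sigma\Delta/(\varepsilon\ell)$ has four regimes.

| Reach | Order of $\Sigma\Delta/(\varepsilon\ell)$ |
|---|---|
| $Lr\le\varepsilon\nu/\sigma_g$ | $L\Delta\sigma_g^2/(S\varepsilon^2)$ |
| $\varepsilon\nu/\sigma_g\le Lr\le\nu$ | $\Delta\sigma_g\sigma_l/(S\sqrt K\,\varepsilon r)$ |
| $\nu\le Lr\le\sigma_g$ | $L\Delta\sigma_g/(S\varepsilon)$ |
| $\sigma_g\le Lr$ | $\Delta\sigma_g^2/(S\varepsilon r)$ |

For a single gradient, the two variances add [1, Lemma 2]. In the second regime the two noise levels multiply. A device can cancel its bias by subtracting two nearby gradients, but batch noise accumulates along a chain of such differences. Theorem 1 shows that no estimator avoids this product.

## 5 Conclusion

We determined the minimax cumulative tracking error for small $\varepsilon$, up to constants and an additive logarithmic term. The order stated for FedVSSAM is optimal when the reach is of the order of its perturbation radius. A larger reach permits a polynomial improvement.

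The hard dimension grows with $T$, and so does the population when heterogeneity dominates. Two of the three hard families use batch losses that are not uniformly smooth, as Assumption 2 permits. FedScout controls the first moment of the gradient norm, whereas (1) concerns the second. Our results concern gradient directions and make no claim about the flatness of the final model.

## Appendix A: The Hard Landscape

A scalar coordinate $s$ divides the space into *zones* $s\in[j-\frac12,j+\frac12)$. Reaching a stationary point will require finding $n$ hidden *records* in order. Record $j$ is locked by a hidden *key*, which can be learned only near zone $j$. In addition, the gradient in each zone contains an unknown continuous parameter, so the algorithm has no place to wait without incurring tracking error.

Let $n\ge4$ be even, $d=nd'$ and $D=4d+1$. Write

$$
\theta=(s,x_0,x_1,y,z_1,\dots,z_n),\qquad x_0,x_1,y\in\mathbb R^d,\quad z_j\in\mathbb R^{d'}.
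$$

For $1\le j\le n$, the hidden data are a record $u_j\in\{\pm1\}^{d'}$, a key $v_j\in\{\pm1\}^d$ and a parameter $\xi_j\in[-1,1]^{2d}$. Put $\mu_j=(v_j,\xi_j)$ and $\mu=(\mu_1,\dots,\mu_n)$. Extend $\mu_j$ periodically to $j\in\mathbb Z$.

Fix three smooth functions with values in $[0,1]$:

- $\Gamma$ is nondecreasing, equals $0$ on $(-\infty,\frac38]$, and equals $1$ on $[\frac12,\infty)$.
- $\chi$ equals $1$ on $[-\frac12,\frac12]$ and is supported in $[-\frac34,\frac34]$.
- $\omega$ is supported in $[-\frac12,\frac32]$, and $\sum_{j\in\mathbb Z}\omega(s-j)=1$.

With $\psi(z)=z/\sqrt{1+\|z\|^2}$, define

$$
a_j=\frac{\langle v_j,\psi(x_{j\bmod2})\rangle}{\sqrt d},\qquad
b_j=\frac{\langle u_j,\psi(z_j)\rangle}{\sqrt{d'}},\qquad
q_j=\Gamma(a_j),\qquad p_j=\Gamma(b_j).
$$

By convention $b_0=0$, $p_j=1$ for $j\le0$, and $p_j=0$ for $j>n$. The landscape is $\Phi=G+P_\mu$, where

$$
P_\mu=\sum_{j\in\mathbb Z}\chi(s-j)\Big[-a_j+\frac1d\sum_{k=1}^d\big(\xi_{j,k}\sin(\sqrt d\,y_k)+\xi_{j,d+k}\cos(\sqrt d\,y_k)\big)\Big],
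$$

$$
\begin{aligned}
G={}&\Lambda\int_0^s\Big(1-3\sum_{j\in\mathbb Z}\omega(s'-j)p_j\Big)ds'
+\frac18\Big(\|x_0\|^2+\|x_1\|^2+\sum_{j=1}^n\|z_j\|^2\Big)\\
&-6\sum_{j=1}^n\Big[\chi(s-j)\,p_{j-1}q_j(1+b_j)+p_j(1+b_{j-1})\Big].
\end{aligned}
$$

The function $P_\mu$ is linear in $\mu$, and $G$ does not involve $\xi$. In zone $j$,

$$
\big|\partial_s\Phi-\Lambda\big(1-3\omega(s-j+1)p_{j-1}-3\omega(s-j)p_j\big)\big|\le C_0, \tag{3}
$$

where the two values of $\omega$ sum to one and the absolute constant $C_0$ does not depend on $\Lambda$. We set $\Lambda=2C_0+1$.

**Lemma 1.** *If $u$ is a unit vector, $\kappa\ge1$ and $\langle u,\psi(z)\rangle\le\frac12$, then $g=z/4-\kappa\nabla\langle u,\psi(z)\rangle$ satisfies $\|g\|>\frac1{10}$.*

*Proof.* Put $R=\sqrt{1+\|z\|^2}$. The Jacobian of $\psi$ has eigenvalue $R^{-3}$ along $z$ and $R^{-1}$ on $z^\perp$. If $\|z\|\le1$, then $-\langle g,u\rangle\ge2^{-3/2}-\frac14>\frac1{10}$.

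If $\|z\|>1$, then $\|\psi(z)\|>2^{-1/2}$, so the angle $\varphi$ between $u$ and $z$ satisfies $\cos\varphi\le\sin\varphi$. The component of $g$ along $z$ is $\|z\|/4-\kappa R^{-3}\cos\varphi$. The orthogonal component has norm $\kappa R^{-1}\sin\varphi$. These two numbers sum to at least $\frac14$, so $\|g\|\ge\frac18$. ∎

**Lemma 2.** *For all hidden data:*

1. *$\nabla G$ is $C$-Lipschitz and $\Phi(0)-\inf\Phi\le Cn$. For every $\mu'\in[-1,1]^{3nd}$, $\nabla P_{\mu'}$ is bounded by $C$ and is $C$-Lipschitz.*
2. *If $\|\nabla\Phi(\theta)\|\le\frac1{10}$, then $b_n>\frac38$.*

*Proof.* The map $\psi$ and its first two derivatives have dimension-free bounds. The trigonometric sum, including its factor $1/d$, has value, gradient and Hessian of norm at most $2$. At most two summands of $P_{\mu'}$ are nonzero near any point. This proves the claim about $P_{\mu'}$.

Apart from the quadratic, only a bounded number of terms of $G$ depend on $(s,x_0,x_1)$ near any point. Each remaining term involves at most two consecutive blocks $z_j$. Together these terms have a block-tridiagonal Hessian with bounded blocks, so $\nabla G$ is $C$-Lipschitz.

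The integral equals $-2s$ for $s\le0$ and is at least $-3(n+2)$ for $s\ge0$. The other terms of $\Phi$ sum to at least $-Cn$, and $\Phi(0)\le C$. This proves part 1.

For part 2, regard the nonquadratic part of $\Phi$ as a function of the scalars $a_i,b_i\in[-1,1]$. For $1\le i\le n$ we have $\int_0^s\omega(s'-i)\,ds'\ge0$. Every term is therefore nonincreasing in these scalars, and

$$
-\partial_{a_i}\Phi\ge\chi(s-i),\qquad
-\partial_{b_i}\Phi\ge6\chi(s-i)p_{i-1}q_i+6p_{i+1}. \tag{4}
$$

Suppose that $\|\nabla\Phi(\theta)\|\le\frac1{10}$ and $\theta$ lies in zone $j$. By (3), $p_{j-1}$ and $p_j$ are neither both below $\frac16$ nor both equal to $1$. Hence $1\le j\le n+1$.

Assume $j\le n$. In zone $j$, the block $x_{j\bmod2}$ enters only through $a_j$ and the quadratic. Lemma 1 and (4) give three facts:

- $q_j=1$.
- If $p_j\ge\frac16$, then $p_{j-1}=1$. For $j=1$ this holds by convention.
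- If $p_{j-1}\ge\frac16$, then $p_j=1$.

One of $p_{j-1},p_j$ is at least $\frac16$, so both equal $1$, a contradiction. Thus $j=n+1$. Since $p_{n+1}=0$, we get $p_n\ge\frac16$ and $b_n>\frac38$. ∎

## Appendix B: Proof of Theorem 1

Draw all hidden coordinates independently. The signs are uniform, and each coordinate of $\xi$ has density $\pi(x)=\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. All $o(1)$ terms refer to $d'\to\infty$ with the other parameters fixed, and are uniform over algorithms.

### B.1 Devices and Batches

We rescale by $F(\theta)=10\varepsilon\lambda\,\Phi(\theta/\lambda)$, and do the same for device and batch losses. The length $\lambda$ and a number $\bar r$ are chosen as follows, with $C$ sufficiently large.

| Case | Condition | $\bar r$ | $\lambda$ |
|---|---|---|---|
| A | $\sigma_g\le\nu$ | $1/8$ | $C\varepsilon/L+r/\bar r$ |
| B | $Lr\le\nu<\sigma_g$ | $\nu/(8\sigma_g)$ | $C\varepsilon/L+r/\bar r$ |
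| C | $\nu<\min\{Lr,\sigma_g\}$ | $1/8$ | $C\sigma_g/L+r/\bar r$ |

In each case $\lambda\le C\ell$. By Lemma 2 and $\varepsilon\ell\le c\Delta$, we can choose an even $n\ge4$ such that $F$ has gap at most $\Delta$ and

$$
n\ge c\Delta/(\varepsilon\ell). \tag{5}
$$

From now on we work in the units of $\Phi$. The accuracy is $\frac1{10}$, the reach is at most $\bar r\le\frac18$, and the noise levels are $\bar\sigma_l=\sigma_l/(10\varepsilon)$ and $\bar\sigma_g=\sigma_g/(10\varepsilon)$.

We first study an *ideal run*, in which every selected device is a fresh draw from the following distribution. Device labels are treated as part of the seed.

**Cases A and B.** The device loss is $\Phi+\langle X,\theta\rangle$. In Case A, $X=0$. In Case B, $X\sim\mathcal N(0,\bar\sigma_g^2I/(8D))$.

A batch adds $\bar\sigma_lD^{-1/2}\mathcal H(\theta)$ to this loss. Here $\mathcal H$ is an independent centered Gaussian process with covariance $\bar r^2\exp(-\|\theta-\theta'\|^2/(2\bar r^2))$. Its paths are smooth and $\nabla\mathcal H(\theta)\sim\mathcal N(0,I)$, so Assumption 2 holds.

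**Case C.** There is no batch noise. The device loss is $G+P_W$, where

$$
W=\kappa\,\operatorname{sign}(\mu+\tau_1Z),\qquad Z\sim\mathcal N(0,I),\qquad
\tau_1=c_1\bar\sigma_g,\qquad \kappa^{-1}=\mathbb E\operatorname{sign}(1+\tau_1Z_1).
$$

Here $c_1$ is a small absolute constant. The hypothesis $\varepsilon^2\le c\Sigma$ ensures $\tau_1\ge1$, and then $\kappa\le3\tau_1$. Coordinatewise, $\mathbb E[W\mid\mu]=\gamma(\mu)$, where

$$
\gamma(x)=\int_0^{x/\tau_1}e^{-w^2/2}dw\Big/\int_0^{1/\tau_1}e^{-w^2/2}dw .
$$

We have $\gamma(\pm1)=\pm1$ and $\gamma'\ge\frac12$ on $[-1,1]$. In this case the global loss is $\Phi=G+P_{\gamma(\mu)}$, to which Lemma 2 still applies.

The deviation $X=W-\gamma(\mu)$ satisfies $\|X\|_\infty\le4\tau_1$. For small $c_1$, the norm and Lipschitz constant of $\nabla P_X$ are therefore at most $\bar\sigma_g/2$.

In Cases A and B, let $\gamma$ be the identity, so that $\Phi=G+P_{\gamma(\mu)}$ in all cases. We stop the run just before any query that violates the reach. The *zone of a round* is the zone of its model, taken modulo $n$. A round is *near $j$* if its zone is $j-1$, $j$ or $j+1$.

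### B.2 Information Available in One Round

**Lemma 3.** *There is an absolute $c_2>0$ such that the following holds with $\tau^2=c_2\Sigma/\varepsilon^2$. The answers in the ideal run are determined by the values of $\nabla G$ at the queries and by a sequence of observations $Y=M\mu+Z$. Each $Z$ is a fresh standard Gaussian vector, and each matrix $M$ is determined by the current model and the queries so far. In a round in zone $j$, the matrices act only on $\mu_{j-1},\mu_j,\mu_{j+1}$, and*

$$
\sum_{M\text{ in the round}}\ \max_{\|\mu'\|_\infty\le1}\|M\mu'\|^2\le d/\tau^2. \tag{6}
$$

*Proof.* Call the maximum in (6) the cost of an observation. A query has its $s$-coordinate within $\frac58$ of the center of the model's zone. Only the three stated blocks of $\mu$ therefore enter $P$.

In Case C, reveal $\mu_i/\tau_1+Z_i$ for these three blocks and each selected device. This determines the relevant entries of $W$. The total cost is $9dS/\tau_1^2\le Cd\varepsilon^2/\Sigma$.

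In Cases A and B, put $f=\nabla P_\mu$. Let $f_0=0$ in Case A and $f_0=f(\theta^t)$ in Case B. By Lemma 2, $\|f(\theta)-f_0\|\le C\bar r$ at every query, uniformly over $\|\mu\|_\infty\le1$. The answer at $\theta$ is

$$
\nabla G(\theta)+(X+f_0)+\mathcal R(\theta),\qquad
\mathcal R(\theta)=f(\theta)-f_0+\bar\sigma_lD^{-1/2}\nabla\mathcal H(\theta).
$$

In Case B, reveal $X+f_0$ once per device. After normalizing the noise, this costs at most $CD/\bar\sigma_g^2$. In both cases, reveal $\mathcal R(\theta)$ at the first query of each batch, at cost at most $CD\bar r^2/\bar\sigma_l^2$.

For a second query $\theta'\ne\theta$ on that batch, write $\theta'-\theta=\bar rwe$, where $\|e\|=1$ and $0<w\le2$. The cross-covariance of $\nabla\mathcal H(\theta')$ and $\nabla\mathcal H(\theta)$ is

$$
B=\exp(-w^2/2)\,(I-w^2ee^\top).
$$

Its eigenvalues are $\exp(-w^2/2)$ and $(1-w^2)\exp(-w^2/2)$. Their squares are at most $\max\{\exp(-w^2),\frac15\}$. Hence $I-B^2\succeq\frac{w^2}5I$, and also $\|I-B\|\le\frac32w^2$.

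Reveal $\mathcal R(\theta')-B\mathcal R(\theta)$. Given the past, its noise is centered Gaussian with covariance $\bar\sigma_l^2(I-B^2)/D$. Its mean is

$$
f(\theta')-f(\theta)+(I-B)(f(\theta)-f_0),
$$

which has norm at most $C\bar rw$. The cost is again at most $CD\bar r^2/\bar\sigma_l^2$.

Summing over $S$ devices and $K$ batches gives a total of at most $Cd\varepsilon^2/\Sigma$, by the choice of $\bar r$. ∎

### B.3 Every Zone Must Be Approached Often

**Lemma 4.** *Except with probability $o(1)$, a successful ideal run has more than $\tau^2/64$ rounds near each $j$.*

*Proof.* List all models and queries in order. There are at most $Q=T(2SK+1)$ such points. A point *hits key $j$* if $a_j>\frac14$, and *hits record $j$* if $b_j>\frac14$. Every point hits record $0$.

By Hoeffding's inequality, a point independent of $v_j$ hits key $j$ with probability at most $e^{-d/32}$. The corresponding bound for a record is $e^{-d'/32}$.

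*Success requires every key.* Let $E_j$ be the event that some point hits a record of index at least $j$, although no earlier point hits both key $j$ and record $j-1$.

Before the first such point, $\nabla G$ is unchanged if we set $p_i=0$ for $i\ge j$ and delete the summands $i\ge j$ from the last sum in $G$. The run with this modified function is independent of $u_j,\dots,u_n$. Thus $\mathbb P(E_j)\le nQe^{-d'/32}$.

By Lemma 2, a successful run has a model within distance $\frac18$ of a point with $b_n>\frac38$. Since $\psi$ is $1$-Lipschitz, that model hits record $n$. Outside $\bigcup_jE_j$, downward induction shows that every key is hit.

*Each key takes many rounds.* Fix $j$. Consider an auxiliary run in which $q_j$ is replaced by zero, stopped before the number of rounds near $j$ exceeds $\tau^2/64$. Until it stops, it produces the same points as the ideal run, up to and including the first hit of key $j$.

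In this run, $v_j$ enters only through the means of the observations. Let $\mathbb P_0$ be the law obtained by replacing $v_j$ with zero in those means. Under $\mathbb P_0$ the points are independent of $v_j$, so key $j$ is hit with probability at most $Qe^{-d/32}$.

The likelihood ratio against $\mathbb P_0$ is

$$
\mathcal L=\exp\sum_k\Big(\langle\zeta_k,Z_k\rangle-\tfrac12\|\zeta_k\|^2\Big),
$$

where the shifts $\zeta_k$ are predictable given $v_j$. By (6), $\sum_k\|\zeta_k\|^2\le d/64$. Now $\mathcal L^2\exp(-\sum_k\|\zeta_k\|^2)$ is the likelihood ratio for the shifts $2\zeta_k$, so $\mathbb E_0\mathcal L^2\le e^{d/64}$.

By Cauchy–Schwarz, the auxiliary run hits key $j$ with probability at most $\sqrt Q\,e^{-d/128}$. A union bound over $j$ finishes the proof. ∎

### B.4 Error in One Round

For a completed round $t$, let $V_t$ count the earlier rounds near its zone, and put

$$
e_t=\min_{a\in\mathbb R}\|a\,h^t_y-\nabla_y\Phi(\theta^t)\|^2,
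$$

where $h^t_y$ is the $y$-block of $h^t$. Set $e_t=0$ for other rounds. Then $0\le e_t\le C$, and $e_t$ is at most the scale-free error of the full vector.

**Lemma 5.** *In the ideal run,*

$$
\mathbb E\,e_t\ge\mathbb E\left[\frac{\tau^2\,\mathbf 1\{t\text{ is completed}\}}{16\,(21\tau^2+1+V_t)}\right]-o(1).
$$

*Proof.* Fix $j$. Condition on the seed, the observations through round $t$, and all hidden data except $\xi_j$. These determine whether round $t$ is completed in zone $j$. On that event they also determine $\theta^t$, $h^t$, $V_t$ and all matrices $M$ so far. The conditional density of $\xi_j$ is

$$
\pi_t(\xi_j)\propto\prod_{k=1}^{2d}\pi(\xi_{j,k})\,\exp\Big(-\frac12\sum\|Y-M\mu\|^2\Big).
$$

Write $\mathbb E_t$ for expectation under $\pi_t$. Both $\pi_t$ and its gradient vanish on the boundary of the cube. Integration by parts gives

$$
\mathbb E_t\|\nabla\log\pi_t\|^2=\mathbb E_t\sum_k(-\log\pi)''(\xi_{j,k})+\sum\|M^{(j)}\|_F^2,
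$$

where $M^{(j)}$ consists of the columns acting on $\xi_j$.

Under the prior, $(-\log\pi)''$ has mean $10$. By the $L^1$ law of large numbers and Markov's inequality, the first term is at most $21d$, except with probability $o(1)$.

Next, $\|M^{(j)}\|_F^2$ is the average of $\|M\mu'\|^2$ over sign vectors supported on $\xi_j$. By (6), the second term is at most $(V_t+1)d/\tau^2$. Outside the exceptional event,

$$
\mathbb E_t\|\nabla\log\pi_t\|^2\le d\,\big(21+(V_t+1)/\tau^2\big). \tag{7}
$$

Since $\chi=1$ throughout the zone,

$$
g:=\nabla_y\Phi(\theta^t)=g_0+d^{-1/2}U^\top\gamma(\xi_j).
$$

Here $g_0$ and $U\in\mathbb R^{2d\times d}$ are fixed by the conditioning. Column $k$ of $U$ has entries $\cos(\sqrt d\,y_k)$ and $-\sin(\sqrt d\,y_k)$ in rows $k$ and $d+k$, so the columns are orthonormal.

Let $\Pi$ project onto the orthogonal complement of $h^t_y$. Then $e_t=\|U\Pi g\|^2$, and $U\Pi U^\top$ is positive semidefinite with trace at least $d-1$. Integrating by parts again,

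$$
-\mathbb E_t\langle U\Pi g,\nabla\log\pi_t\rangle
=d^{-1/2}\,\mathbb E_t\operatorname{tr}\big(U\Pi U^\top\operatorname{diag}\gamma'(\xi_j)\big)
\ge\frac{d-1}{2\sqrt d}\ge\frac{\sqrt d}4 .
$$

Cauchy–Schwarz and (7) give $\mathbb E_te_t\ge\tau^2/(16(21\tau^2+1+V_t))$. Summing over the $n$ possible zones proves the lemma. ∎

### B.5 Summing over Rounds

Time spent in one zone lowers the error in its neighbors. The next lemma shows that every schedule still pays a constant amount per zone.

**Lemma 6.** *If at least $3k>0$ completed rounds are near each zone, then*

$$
\sum_{t\text{ completed}}\frac1{k+V_t}\ge\frac{\log2}{6}\,n .
$$

*Proof.* Let $x_j$ be the current number of rounds in zone $j$, divided by $k$. With cyclic indices, define

$$
\Psi(x)=\frac12\sum_j\log\frac{(1+x_j+x_{j+1})^2}{(1+x_j)(1+x_{j+1})}.
$$

Put $a=1+x_j$, $b=x_{j-1}$ and $b'=x_{j+1}$. Then

$$
\partial_j\Psi=\frac1{a+b}+\frac1{a+b'}-\frac1a
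=\frac{a^2-bb'}{a(a+b)(a+b')}\le\frac1{a+b+b'}.
$$

Round $t$ increases one coordinate by $1/k$, so it increases $\Psi$ by at most $1/(k+V_t)$.

Initially $\Psi=0$, and every summand is always nonnegative. The identity

$$
(1+x+x')^2-2(1+x)(1+x')=x^2+x'^2-1
$$

shows that the $j$th logarithm is at least $\log2$ when $x_j\ge1$. At the end, this holds for at least one of every three consecutive zones. Hence $\Psi\ge(n/6)\log2$. ∎

### B.6 Finite Populations and Completion of the Proof

In Case A all devices are identical. The ideal run is then a run on a valid instance for every $N\ge S$.

In Cases B and C, draw independent deviations $X_1,\dots,X_N$ given $\mu$. In Case B, replace $X_i$ by zero if $\|X_i\|>\bar\sigma_g/2$, which has probability $o(1)$ for each device. The deviations are now centered and bounded: by $\bar\sigma_g/2$ in Euclidean norm in Case B, and by $4\tau_1$ in maximum norm in Case C.

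Let $N'=\lceil N^{3/4}\rceil$. Subtract $\frac1{N'}\sum_iX_i$ from each of the last $N'$ deviations. If this correction exceeds the bound just stated, set all deviations to zero instead.

The deviations now sum to zero and satisfy twice that bound. The global loss is therefore exactly $\Phi$, and Assumption 3 holds. The device losses are $C$-smooth in Cases A and B, and $(C+\bar\sigma_g)$-smooth in Case C. The choice of $\lambda$ gives Assumption 1.

For fixed $d'$, the correction tends to zero in probability as $N\to\infty$. The probability of selecting a corrected device, or any device twice, also tends to zero. By taking $d'$ large and then $N$ large, we can couple the real and ideal runs to agree with probability arbitrarily close to one.

Every realized instance is valid, so the real run succeeds with probability at least $\frac12$. By Lemma 4, the hypothesis of Lemma 6 holds in the ideal run with $k=\tau^2/192$ and probability at least $\frac13$. The assumption $\varepsilon^2\le c\Sigma$ makes $\tau$ at least a large constant. Lemmas 5 and 6 then give

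$$
\sum_{t\ge0}\mathbb E\,e_t\ \ge\ c\tau^2\,\mathbb E\sum_{t\text{ completed}}\frac1{k+V_t}-o(1)\ \ge\ c\tau^2n .
$$

Since $e_t\le C$, the same bound holds for the real run and without the term $t=0$, after decreasing $c$. Restoring the units multiplies the error by $100\varepsilon^2$. By (5), the average of $\mathcal E_\perp$ over instances is at least $c\Sigma\Delta/(\varepsilon\ell)$. Some fixed instance attains at least this average. ∎

## Appendix C: Proof of Theorem 2

We use one elementary recursion. Let $a_k=\max\{a,1/(k+1)\}$ with $0<a\le1$. If $V_0\le v$ and $V_k\le(1-a_k)^2V_{k-1}+a_k^2v$, then

$$
V_k\le a_kv. \tag{8}
$$

This follows by induction from $(1-a_k)a_{k-1}\le a_k$.

**The scout.** The estimate $\hat g(w)$ is unbiased with variance at most $\Sigma$. The error $m_k-\nabla F(w_k)$ in (2) is the sum of a drift term and a weighted sum of martingale differences.

The norm $D_k$ of the drift satisfies $D_k\le(1-\beta)(D_{k-1}+L\eta)$ and $D_0=0$. Thus $D_k\le L\eta/\beta\le\delta$. By (8), the other part has second moment at most $\beta_k\Sigma$. Therefore

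$$
\mathbb E\|m_k-\nabla F(w_k)\|^2\le4\delta^2+\frac{2\Sigma}{k+1}. \tag{9}
$$

Smoothness gives

$$
F(w_{k+1})\le F(w_k)-\eta\|\nabla F(w_k)\|+2\eta\|m_k-\nabla F(w_k)\|+L\eta^2/2 .
$$

Suppose the scout takes $R\ge\Delta/(\delta\eta)$ steps. Since $\delta^2\le L\Delta$, we have $R\ge\Sigma/\delta^2$. Summing the last display and using (9),

$$
\frac1R\sum_{k<R}\mathbb E\|\nabla F(w_k)\|\le\delta+4\delta+4\sqrt{2\Sigma/R}+\delta/2\le12\delta. \tag{10}
$$

**Short reach.** Here $\ell\le2\varepsilon/L$ and $T\le CL\Delta\Sigma/\varepsilon^4$. By (9) and $L\eta\le\delta$,

$$
\mathcal E\le C(T\delta^2+\Sigma\log T)\le C\Sigma\Big(\frac{\Delta}{\varepsilon\ell}+\log T\Big).
$$

By (10), the mean gradient norm over the second half is at most $24\delta=\varepsilon/2$. All queries are made at the model itself.

**Long reach: reach and convergence.** Here $\ell\le2r/\alpha$ and $r/6\le H\eta\le r/3$, so $2\le J\le C\Delta/(\varepsilon r)$.

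For $j\ge2$, the anchor $A_j$ is a scout point of window $j-2$, and $A_0=A_1=w_0$. All queries in window $j$ therefore lie within $3H\eta\le r$ of $A_j$.

The anchors in the second half are uniform points of scout windows $J-2,\dots,2J-3$. Applying (10) with $R=2JH$ bounds their mean gradient norm by $24\delta=\varepsilon/2$.

The number of rounds satisfies

$$
T=4JH\le\frac{8\Delta}{\delta\eta}\le C\Big(\frac{L\Delta\Sigma}{\varepsilon^4}+\frac{\Delta}{\varepsilon r}\Big).
$$

Since $1/r<L/(\varepsilon\alpha)$ and $1/\alpha=1+\sigma/(Lr+\nu)$, this gives the stated bound on $T$.

**Long reach: tracking error.** Write a tracking answer as

$$
\alpha_j\hat g(A_{j+1})+(1-\alpha_j)\big(\hat g(A_{j+1})-\hat g(A_j)\big).
$$

For one random device, the gradient estimate has standard deviation at most $\sigma$. By Assumptions 1 and 2, the difference has standard deviation at most $Lr+2\nu$.

The choice of $\alpha$ gives $(1-\alpha)(Lr+\nu)=\alpha\sigma$. The combination therefore has standard deviation at most $3\alpha_j\sigma$. After averaging over $S$ devices and $H$ rounds, its conditional variance is at most $9\alpha_j^2\Sigma/H$.

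Both anchors are fixed when the window starts. Hence $g_{j+1}-\nabla F(A_{j+1})$ equals $(1-\alpha_j)(g_j-\nabla F(A_j))$ plus conditionally centered noise with that variance bound. By (8),

$$
\mathbb E\|g_{j+1}-\nabla F(A_{j+1})\|^2\le9\alpha_j\Sigma/H .
$$

Each window lasts $2H$ rounds. In window $0$, the running mean has error at most $2\Sigma/t$ in round $t\ge1$. Thus

$$
\mathcal E\le C\Sigma\log T+18\Sigma\sum_{j<2J}\alpha_j
\le C\Sigma(\alpha J+\log T)
\le C\Sigma\Big(\frac{\Delta}{\varepsilon\ell}+\log T\Big).
$$

In both cases, Markov's inequality shows that a uniformly chosen model from the second half is $\varepsilon$-stationary with probability at least $\frac12$. FedScout is therefore an $(\varepsilon,r)$-solver. ∎
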